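# Regularization of Sobolev Embedding Operators: A Data-driven Morozov Principle of Minimax Order for i.i.d. Noise with Finite Variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We recover a periodic function with $\|x\|_{W^r_p}\le\rho$ from $M$ noisy measurements on a regular grid of $N=n^d$ points. The errors are i.i.d. and centered with variance at most $\sigma^2$, and their law is otherwise arbitrary. For $1<p\le\infty$, $1\le q\le\infty$, $r>d/p$ and $0\le s<r-d(1/p-1/q)_+$ we determine the order of the minimax error in $W^s_q$, uniformly in $N$, $M$ and $0<\sigma\le\rho\sqrt{NM}/2$. For small $\sigma$ this order can be larger than under Gaussian noise. It is attained by a multilevel Tikhonov scheme with a data-driven Morozov principle, whose only prior information is an upper bound for $r$. In the one case $M=1$, $p=q=\infty$ the upper bound needs the extra condition $\sigma\ge\rho n^{-r}$. The result sharpens and extends a convergence theorem of Ramlau and Teschke.

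*Key words and phrases:* Discrepancy principle, Sobolev embedding operator, Tikhonov regularization, heavy-tailed noise, minimax error

*AMS Mathematics Subject Classification:* 65J20, 62G08, 62G35, 94A20

## 1 Introduction

To invert a Sobolev embedding means to recover a function in a Sobolev norm from data which have no smoothness. Let $\Omega=\mathbb R^d/\mathbb Z^d$, and let $G\subset\Omega$ be the regular grid with mesh size $1/n$ and $N=n^d$ points. We are given the $L=NM$ real numbers

$$y_m(t)=x(t)+\varepsilon_m(t),\qquad t\in G,\quad m=1,\dots,M. \tag{1.1}$$

The $\varepsilon_m(t)$ are independent copies of a random variable $\varepsilon$ with $\mathsf E\varepsilon=0$ and $\mathsf E\varepsilon^2\le\sigma^2$. Neither $\sigma$ nor the law of $\varepsilon$ is known.

Ramlau and Teschke [18] treat this model for the embedding $i:H^s\to L_2$ by Tikhonov regularization. They estimate $\sigma$ from the spread of the $M$ measurements and insert the estimate into Morozov's principle with a factor $C\ge1$. Under the source condition $x=i^*w$, their Theorem 3.1 states that

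$$\|x_\alpha-x\|_{H^s}\le\sqrt{2(C+1)\|w\|}\;\sigma^{1/2}. \tag{1.2}$$

Here $x_\alpha$ is the expectation of the minimizer, not the function which is actually computed. The bound concerns one smoothness class and one norm, and it does not decrease when $N$ or $M$ grows.

We replace (1.2) by a bound for the computed reconstruction which no method can improve by more than a constant factor. Let $W^r_p$ be the periodic Sobolev–Slobodeckij spaces, with $W^0_p=L_p$. We fix an integer $R\ge2$ and assume

$$1<p\le\infty,\quad 1\le q\le\infty,\quad \frac dp<r<R,\quad 0\le s<r-d\Big(\frac1p-\frac1q\Big)_+,\quad 0<\sigma\le\frac{\rho\sqrt L}{2}. \tag{1.3}$$

The last condition only excludes signal classes which lie below the noise level of the average of all data. We define two resolutions

$$H_0=\max\Big\{\frac1n,\Big(\frac{\sigma^2}{\rho^2L}\Big)^{\frac1{2r+d}}\Big\},\qquad 
H_1=\min\Big\{h\ge\frac1n:\ Lh^d\log\Big(1+\frac{\rho^2h^{2(r-d/p)}}{\sigma^2}\Big)\ge\log\frac e{h^d}\Big\}. \tag{1.4}$$

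By (1.3) both are at most $1$. We set

$$\mathcal R(\rho,\sigma)=\rho H_0^{\,r-s}+\rho H_1^{\,r-s-d/p+d/q}. \tag{1.5}$$

Our main result, Theorem 3.1, provides one reconstruction $\hat x$, computed from the data and $R$ alone, whose root mean square error in $W^s_q$ is at most a constant times $\mathcal R(\rho,\sigma)$ whenever (1.3) holds and $\|x\|_{W^r_p}\le\rho$. A single measurement suffices, except that for $M=1$ and $p=q=\infty$ we need $\sigma\ge\rho n^{-r}$. Theorem 4.1 gives the matching lower bound, even for methods which know all parameters and the noise law. For $M\ge2$ we keep the noise level detector of [18]. We change the Tikhonov functional: it is applied level by level to robustly filtered data, and the residual is measured in a different norm.

The discrepancy principle with repeated measurements has been developed further in Hilbert spaces. Harrach, Jahn and Potthast [10, 11] prove convergence and rates in probability as $M\to\infty$. Jahn obtains the optimal rate up to an arbitrarily small loss in the exponent under a fourth moment condition [12], and oracle inequalities in probability for a known noise level [13]. These papers allow more general operators than we do.

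Outside Hilbert spaces, the closest results come from nonparametric regression. For Gaussian noise of fixed size, the minimax rates and the use of multiscale residual constraints go back to Nemirovski [17], see also [9]. Schmidt-Hieber [21] attains the exact rates in all $L_q$ norms with one estimator, for Gaussian white noise and Hölder balls, and he leaves more general classes open. Median filters for heavy tails are analysed in [1] and by Brown, Cai and Zhou [4]. The global bound in [4] concerns the $L_2$ norm, needs a noise density which is smooth and positive at its median, and loses a logarithm for $p<2$. DeVore, Nowak, Parhi, Petrova and Siegel [5] find the exact dependence on $\sigma$ for Besov classes. Their main theorems concern Gaussian or sub-Gaussian noise, $s=0$ and $q<p(2r+d)/d$, and their algorithm uses $\sigma$, $r$, $p$ and $q$. Adaptation to $\sigma$ under sub-exponential tails is treated in [15]. To our knowledge, neither the order (1.5) for noise with finite variance nor a rule attaining it throughout (1.3) was known.

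Several tools are borrowed. Robust multiscale filters appear in [7], iterated variational corrections in [22], and noise estimates from differences in [19]. The aim of making the reconstruction as smooth as the solution is due to Donoho [6]. Our correction step is the proximal map of a sorted $\ell_1$ norm [3], and its minimality property in Lemma 3.1 is known from [8, 14].

Section 2 introduces the detector, the filters and the discrepancy norms. Section 3 contains the parameter rule and the convergence theorem, and Section 4 the lower bound. In Section 5 we evaluate (1.5) in examples and compare it with (1.2).

The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d,R,r,p,s,q$.

## 2 Noise Level Detection

Both $\Omega$ and $G$ carry their uniform probability measures. We write $\langle v\rangle$ for the average of $v$ over $G$, and $|\cdot|$ for the maximum norm and the induced distance on $\Omega$. For a function $f$ on $\Omega$ or $G$, let $f^*$ be the decreasing rearrangement of $|f|$ on $(0,1]$, and let $f^{**}(u)=u^{-1}\int_0^uf^*$. The map $f\mapsto f^{**}$ is subadditive, and

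$$uf^{**}(u)=\inf_{f=f_1+f_2}\big(\|f_1\|_1+u\|f_2\|_\infty\big)=\inf_{\theta\ge0}\big(\|(|f|-\theta)_+\|_1+u\theta\big). \tag{2.1}$$

Moreover $\|f\|_p\le\|f^{**}\|_p\lesssim\|f\|_p$ for $p>1$. For these facts see [2].

Let $\Delta_z^R$ be the $R$-th forward difference with step $z$. With $\bar y=M^{-1}\sum_my_m$ and $z_0=(1/n,0,\dots,0)$ we define the detector by

$$S=\Big(\frac1{M-1}\sum_{m=1}^M\|y_m-\bar y\|_2^2\Big)^{1/2}\quad(M\ge2),\qquad S=\|\Delta^R_{z_0}y_1\|_1\quad(M=1). \tag{2.2}$$

For $M\ge2$ this is the detector of [18], and $\mathsf ES^2=\mathsf E\varepsilon^2\le\sigma^2$.

Next we fix the levels. Put $A=4R+8d$ and $\kappa=2^{-R-4}/(R(R+1))$. Let $B$ be the smallest power of two with

$$B\ge256,\qquad (B/2R)^d\ge32A\,(144/\kappa)^2,\qquad B^{d/2}\ge3\Lambda, \tag{2.3}$$

where $\Lambda=\Lambda(d)$ is the kernel constant in (3.1) below. Whenever levels are used we assume $n\ge B^2$. Let $h_j=B^{-j}$, let $J\ge1$ be the largest index with $h_{J+1}\ge1/n$, and put for $1\le j\le J$

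$$k_j=Lh_{j+1}^d\ge1,\qquad Z_j=n^{-1}\mathbb Z^d\cap\big((1-1/R)h_j,\,h_j\big]^d,\qquad \nu_j=M\,\#Z_j .$$

Since $\#Z_j\ge(nh_j/2R)^d$, we have $\nu_j\ge(B/2R)^dk_j$.

The interquartile mean of a law with quantile function $Q$ is $T=2\int_{1/4}^{3/4}Q$. For a list of $\nu$ numbers we apply $T$ to the empirical law. Then $T$ commutes with the addition of constants. Since sorting does not increase $\ell_1$ distances, $|T(a)-T(a')|\le\frac2\nu\sum_l|a_l-a_l'|$. The filtered data on level $j$ are

$$F_j(t)=T\Big(\Big\{\sum_{l=1}^R(-1)^{l+1}\binom Rl\,y_m(t+lz)\Big\}_{z\in Z_j,\ m\le M}\Big),\qquad t\in G. \tag{2.4}$$

For fixed $t$ the points $t+lz$ are pairwise distinct. Indeed, all $lz$ lie in $(0,1/2]^d$, and $lz=l'z'$ with $l<l'$ would give $z_1'\le(1-1/R)z_1$. The noise parts of the $\nu_j$ numbers in (2.4) are therefore independent copies of one random variable $\eta$, whose law depends neither on $j$ nor on $t$. Let $\mu$ be the interquartile mean of this law, and let $\mu+\zeta_j(t)$ be that of the $\nu_j$ noise parts. The signal parts equal $x(t)-(-1)^R\Delta_z^Rx(t)$. Hence

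$$F_j=x+\mu+\zeta_j+b_j,\qquad |b_j|\le\frac2{\#Z_j}\sum_{z\in Z_j}|\Delta^R_zx|\quad\text{on }G. \tag{2.5}$$

We shall compare $\zeta_j$ with the decreasing profiles

$$g_k(u)=\sqrt{(e/u)^{1/k}-1},\qquad 0<u\le1,\quad k\ge1.$$

They have the Gaussian size $\sqrt{\log(e/u)/k}$ as long as $\log(e/u)\le k$, and they grow like a power of $1/u$ beyond that range.

**Lemma 2.1** *For $k\ge1$ and $a\ge1$ we have $g_{ak}\le a^{-1/2}g_k$ and $g_k^{**}\le3g_k$.*

**Proof** The first bound follows from $e^{b/a}-1\le(e^b-1)/a$ for $b\ge0$. For $0<\theta\le1$ we use $\theta^{-1/k}-1\le(\theta^{-1}-1)/k$ and $g_k^2\ge1/k$ to get

$$g_k(\theta u)^2=\theta^{-1/k}g_k(u)^2+\theta^{-1/k}-1\le2\theta^{-1}g_k(u)^2.$$

We take square roots and integrate over $\theta$. ■

The discrepancy norm of level $j$ is

$$\|w\|_{(j)}=\sup_{0<u\le1}\frac{w^{**}(u)}{g_{k_j}^{**}(u)}=\max_{\emptyset\ne\mathcal A\subset G}\frac{\sum_{t\in\mathcal A}|w(t)|}{\Phi_j(\#\mathcal A)},\qquad \Phi_j(l)=N\int_0^{l/N}g_{k_j}. \tag{2.6}$$

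The two expressions agree because $\Phi_j$ is concave and $uw^{**}(u)$ is affine between consecutive multiples of $1/N$.

Our aim is to show that $\|\zeta_j\|_{(j)}\le S/2$ with high probability. We cannot argue through $S\gtrsim\sigma$, since the variance may come from values which never occur in the sample. We use a smaller noise scale instead. Let $c_0$ be a median of $\varepsilon$, and put

$$\tau(\lambda)=\inf\{a\ge0:\mathsf P(|\eta-c_0|>a)\le\lambda\},\qquad \gamma=\sup_{L^{-1/2}\le\lambda\le1}\lambda\tau(\lambda).$$

The weights in (2.4) have sum $1$ and absolute sum less than $2^R$, and $\mathsf E|\varepsilon-c_0|\le\mathsf E|\varepsilon|\le\sigma$. Markov's inequality thus gives

$$\lambda\tau(\lambda)\le\mathsf E|\eta-c_0|\le2^R\sigma\qquad\text{for all }\lambda\in(0,1]. \tag{2.7}$$

**Lemma 2.2** *For every $x$ we have $\mathsf P(S<\kappa\gamma)\le\exp\big(-\sqrt L/(16R(R+1))\big)$.*

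**Proof** We may assume $\gamma>0$. Choose $\lambda\in[L^{-1/2},1]$ and $a<\tau(\lambda)$ with $\lambda a\ge\gamma/2$, and put $a'=2^{-R-1}a$. From $\mathsf P(|\eta-c_0|>a)>\lambda$ we obtain $\mathsf P(|\varepsilon-c_0|>2a')\ge\lambda/R$. It follows that

$$\mathsf P(|\varepsilon-c|\ge a')\ge\lambda/R\qquad\text{for every }c\in\mathbb R. \tag{2.8}$$

For $|c-c_0|\le a'$ this is the triangle inequality. For $|c-c_0|>a'$ the probability is at least $1/2$, because $c_0$ is a median.

If $M\ge2$, let $U_1,\dots,U_I$ be the differences $y_{2l}(t)-y_{2l-1}(t)$. If $M=1$, let them be the values $\Delta_{z_0}^Ry_1(t)$ for $I=n^{d-1}\lfloor n/(R+1)\rfloor$ points $t$ with disjoint stencils. In both cases the $U_l$ are independent, $I\ge L/(2R+2)$, and $S\ge L^{-1}\sum|U_l|$. For $M\ge2$ the last bound follows from $S^2\ge(2L)^{-1}\sum U_l^2$ and $2I\le L$.

Each $U_l$ is a copy of $\varepsilon$ plus an independent term, so $\mathsf P(|U_l|\ge a')\ge\lambda/R$ by (2.8). By Chernoff's bound, at least $I\lambda/(2R)$ of these events occur, except with probability $e^{-I\lambda/(8R)}$. In that case $S\ge I\lambda a'/(2RL)\ge\kappa\gamma$. ■

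**Lemma 2.3** *Let $\ell_j=\frac{\nu_j}{16}\log L$. For $t\in G$ and $0\le\ell\le\ell_j$,*

$$\mathsf P\Big(|\zeta_j(t)|>72\gamma\sqrt{e^{8\ell/\nu_j}-1}\Big)\le2e^{-\ell}. \tag{2.9}$$

*Moreover, $\mathsf E\zeta_j(t)^4\lesssim\sigma^4/\nu_j^2$.*

**Proof** Write $\nu=\nu_j$ and $\zeta=\zeta_j(t)$. The quantile function $Q$ of $\eta$ satisfies $|Q-c_0|\le\tau(1/9)\le9\gamma$ on $[1/8,7/8]$. In particular $|\mu-c_0|\le\tau(1/9)$.

Let $\ell\le\nu/32$, and let $D$ be the uniform distance between the distribution function of $\eta$ and its empirical version. The Dvoretzky–Kiefer–Wolfowitz inequality $\mathsf P(D>a)\le2e^{-2\nu a^2}$, see [16], shows that $D\le\sqrt{\ell/(2\nu)}\le1/8$ except with probability $2e^{-\ell}$. In that case the empirical quantile at $\theta\in[1/4,3/4]$ lies between $Q(\theta-D)$ and $Q(\theta+D)$. Integration gives

$$|\zeta|\le2D\big(Q(7/8)-Q(1/8)\big)\le36\gamma D\le9\gamma\sqrt{8\ell/\nu},$$

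which implies (2.9).

Let $\nu/32<\ell\le\ell_j$ and $\lambda=e^{-4\ell/\nu}/16$. Since $L\ge16^4$, we have $\lambda\ge L^{-1/2}$. The probability that at least $\nu/4$ of the copies of $\eta$ differ from $c_0$ by more than $\tau(\lambda)$ is at most $2^\nu\lambda^{\nu/4}=e^{-\ell}$. Outside this event $|\zeta|\le2\tau(\lambda)\le32\gamma e^{4\ell/\nu}$. Now (2.9) follows from $e^{8\ell/\nu}\le5(e^{8\ell/\nu}-1)$ and $32\sqrt5<72$.

By (2.7), the same argument proves (2.9) for all $\ell\ge0$ if $\gamma$ is replaced by $2^R\sigma$. Thus $\zeta^2=(72\cdot2^R\sigma)^2(e^{8X/\nu}-1)$ with $X\ge0$ and $\mathsf P(X>\ell)\le2e^{-\ell}$. Since $\nu\ge32$, we get $\zeta^4\lesssim\sigma^4\nu^{-2}X^2e^{X/2}$, and $\mathsf EX^2e^{X/2}\lesssim1$. ■

We split $\zeta_j=\zeta_j'+\zeta_j''$, where $\zeta_j'=\zeta_j$ if $\|\zeta_j\|_{(j)}\le S/2$ and $\zeta_j'=0$ otherwise.

**Lemma 2.4** *We have $\mathsf P(\|\zeta_j\|_{(j)}>S/2)\lesssim h_j^A$. The random variable $\Xi=\sum_{j=1}^Jh_j^{-R-d}\|\zeta_j''\|_1$ satisfies $\mathsf E\,\Xi^2\lesssim\sigma^2/L$.*

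**Proof** We first exclude the event of Lemma 2.2 and the $N$ events in (2.9) with $\ell=\ell_j$. Since $\nu_j\ge32A$, their total probability is $\lesssim L^{-A}\le h_j^A$. If $\gamma=0$, then $\zeta_j=0$ outside these events. If $\gamma>0$, define $X(t)\ge0$ and $W(t)$ by

$$\zeta_j(t)^2=(72\gamma)^2\big(e^{8X(t)/\nu_j}-1\big),\qquad W(t)=\exp\big(\min\{X(t),\ell_j\}/(4A)\big).$$

By (2.9), $\mathsf EW(t)^{2A}\le3$, and hence $\mathsf EW(t)\le2$.

The variable $W(t)$ is independent of the family $\{W(t'):|t-t'|>Rh_j\}$. We expand $\mathsf E\langle W-\mathsf EW\rangle^{2A}$ as an average over $2A$-tuples of grid points. A tuple can contribute only if each entry is within distance $Rh_j$ of another entry. Such a tuple consists of at most $A$ connected clusters, so there are $\lesssim N^{2A}h_j^{dA}$ of them. Each contribution is $\lesssim1$ by Hölder's inequality. Therefore $\mathsf P(\langle W\rangle>e)\lesssim h_j^{dA}$, and we exclude this event as well.

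On the remaining event $\zeta_j^2=(72\gamma)^2(W^{32A/\nu_j}-1)$ and $W^*(u)\le e/u$. Lemma 2.1 and (2.3) give

$$\zeta_j^*\le72\gamma\,g_{\nu_j/(32A)}\le72\gamma\sqrt{32Ak_j/\nu_j}\;g_{k_j}\le\frac{\kappa\gamma}2g_{k_j}\le\frac S2g_{k_j}.$$

This proves the first assertion. By the Cauchy–Schwarz inequality and Lemma 2.3,

$$(\mathsf E\|\zeta_j''\|_1^2)^{1/2}\lesssim\sigma\nu_j^{-1/2}h_j^{A/4}\lesssim\sigma L^{-1/2}h_j^{R+3d/2}.$$

We multiply by $h_j^{-R-d}$ and sum over $j$. ■

## 3 Data-driven Morozov Principle and Minimax Order Convergence

We first collect the deterministic tools. Fix a smooth, real and even function $\chi$ on $\mathbb R^d$ with $\chi(\omega)=1$ for $|\omega|\le1$ and $\chi(\omega)=0$ for $|\omega|\ge2$. For $0<h\le1$ let $\phi_h(t)=\sum_{\omega\in\mathbb Z^d}\chi(h\omega)e^{2\pi\mathrm i\,\omega\cdot t}$. Poisson's formula gives $|\phi_h(t)|\le C(d)h^{-d}(1+|t|/h)^{-d-1}$. Hence there is $\Lambda=\Lambda(d)\ge1$ with

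$$\|\phi_h\|_\infty\le\Lambda h^{-d},\qquad\|\phi_h\|_1\le\Lambda,\qquad\sup_{t\in\Omega}\langle|\phi_h(t-\cdot)|\rangle\le\Lambda\max\{1,(nh)^{-d}\}. \tag{3.1}$$

The degree of a trigonometric polynomial is the largest $|\omega|$ among its frequencies. For $v$ given on $G$, the function $K_jv(t)=\langle\phi_{h_j}(t-\cdot)v\rangle$ has degree at most $2/h_j$. Since $3/h_j<n$, the operator $K_j$ reproduces polynomials of degree at most $1/h_j$ from their samples. By (2.1) and (3.1),

$$(K_jv)^{**}(u)\le\Lambda v^{**}(\max\{u,h_j^d\}),\qquad(\phi_h*f)^{**}(u)\le\Lambda f^{**}(\max\{u,h^d\}). \tag{3.2}$$

The first bound holds for $K_jv$ on $\Omega$ and for its restriction to $G$. Letting $u\to0$ gives bounds for the supremum norms. If $f$ has degree at most $1/h$, then $f=\phi_h*f$, and (2.1) and (3.1) also give

$$(f|_G)^{**}(u)\le\Lambda f^{**}\big(u\min\{1,(nh)^d\}\big). \tag{3.3}$$

Let $P_0f=\phi_1*f$ and $P_if=(\phi_{2^{-i}}-\phi_{2^{1-i}})*f$ for $i\ge1$. We use the following standard Littlewood–Paley inequalities, see [20]. For $r,s>0$, $1<p\le\infty$ and $1\le q<\infty$,

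$$\Big\|\sup_i2^{ir}|P_if|\Big\|_p\lesssim\|f\|_{W^r_p},\qquad\|f\|_{W^s_q}\lesssim\Big\|\sum_i2^{is}|P_if|\Big\|_q,\qquad\|f\|_{W^s_\infty}\lesssim\sum_i2^{is}\|P_if\|_\infty. \tag{3.4}$$

We also use Nikolskii's inequality $\|P_if\|_q\lesssim2^{id(1/p-1/q)}\|P_if\|_p$ for $p\le q\le\infty$.

The first lemma explains why a quadratic penalty serves all exponents $p$ at once. We include its short proof.

**Lemma 3.1** *Let $\xi\in\mathbb R^G$ and $\delta\ge0$, and let $v$ minimize $\|v\|_2$ subject to $\|\xi-v\|_{(j)}\le\delta$. Then $v^{**}\le\tilde v^{**}$ for every $\tilde v$ with $\|\xi-\tilde v\|_{(j)}\le\delta$.*

**Proof** The residual $w=\xi-v$ is the Euclidean projection of $\xi$ onto the ball $\{\|\cdot\|_{(j)}\le\delta\}$. Hence $\sum_Gvw\ge\sum_Gvw'$ for every $w'$ in this ball. Order the grid so that $|v(t_1)|\ge|v(t_2)|\ge\dots$, and choose

$$w'(t_l)=\delta\,\big(\Phi_j(l)-\Phi_j(l-1)\big)\operatorname{sgn}v(t_l).$$

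This vector lies in the ball because $\Phi_j$ is concave. With $\mathcal A_\theta=\{|v|>\theta\}$ we obtain

$$\int_0^\infty\sum_{\mathcal A_\theta}w\operatorname{sgn}v\;d\theta\ge\int_0^\infty\delta\,\Phi_j(\#\mathcal A_\theta)\,d\theta.$$

By (2.6) the left integrand never exceeds the right one. Both are right-continuous step functions, so they agree for all $\theta\ge0$. Applying (2.6) to $\xi-\tilde v$, we find

$$\sum_G(|v|-\theta)_+=\sum_{\mathcal A_\theta}(\xi\operatorname{sgn}v-\theta)-\delta\,\Phi_j(\#\mathcal A_\theta)\le\sum_{\mathcal A_\theta}(\tilde v\operatorname{sgn}v-\theta)\le\sum_G(|\tilde v|-\theta)_+.$$

The claim follows from (2.1). ■

**Lemma 3.2** *Let $1<p\le\infty$, $d/p<r<R$ and $\|x\|_{W^r_p}\le\rho$. There is a nonincreasing function $\Gamma\ge0$ on $(0,1]$ with $\|\Gamma\|_p\lesssim\rho$ such that*

1. *$(P_ix)^{**}\le2^{-ir}\Gamma$ on $\Omega$ for all $i\ge0$,*
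2. *$(\Delta^R_zx)^{**}\le h^r\Gamma$ on $G$ for $1/n\le h\le1$ and all $z\in n^{-1}\mathbb Z^d$ with $|z|\le h$,*
3. *$(x-K_jx)^{**}\le h_j^r\Gamma$ on $\Omega$ and on $G$ for $1\le j\le J$.*

**Proof** Put

$$\Gamma_0=\Big(\sup_i2^{ir}|P_ix|\Big)^{**},\qquad\Gamma_1(u)=\sum_{l\ge0}2^{-lr}\,\Gamma_0\big(2^{-(l+2)d}u\big).$$

By (3.4), $\|\Gamma_0\|_p\lesssim\rho$. Since $r>d/p$, also $\|\Gamma_1\|_p\lesssim\rho$, and $\sum_iP_ix$ converges uniformly to $x$. We show that a constant multiple of $\Gamma_1$ has the three properties. The first follows from $\Gamma_0\le\Gamma_1$.

Given $h$, let $i_0$ be the smallest index with $2^{i_0}\ge1/h$. For $l\ge0$ the degree of $P_{i_0+l}x$ is at most $2^{l+2}n$. Thus (3.3) yields

$$\sum_{i\ge i_0}(P_ix)^{**}\lesssim h^r\Gamma_1\qquad\text{on }\Omega\text{ and on }G. \tag{3.5}$$

For $i<i_0$ we have $\Delta_z^RP_ix=(\Delta^R_z\phi_{2^{-i-1}})*P_ix$. By Bernstein's inequality this kernel has $L_1$ norm $\lesssim(2^ih)^R$. By (2.1) and (3.3), $(\Delta_z^RP_ix)^{**}\lesssim(2^ih)^R2^{-ir}\Gamma_1$ on $G$. As $r<R$, the sum over $i<i_0$ is $\lesssim h^r\Gamma_1$. Shifts by $z$ preserve $G$, so (3.5) controls the other terms. This proves the second property.

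For $h=h_j=2^{-i_0}$ the operator $K_j$ reproduces $P_ix$ for all $i<i_0$. The third property therefore follows from (3.5) and (3.2). ■

The next proposition turns two rearrangement bounds into the rate (1.5).

**Proposition 3.1** *Assume (1.3). Let $\Gamma\ge0$ be nonincreasing with $\|\Gamma\|_p\le\rho$, and let $f\in L_1(\Omega)$ satisfy*

$$(P_if)^{**}\le2^{-ir}\Gamma\quad(i\ge0),\qquad f^{**}\le\sigma g_{Lh^d}+h^r\Gamma\quad(h\ge1/n). \tag{3.6}$$

*Then $\|f\|_{W^s_q}\lesssim\mathcal R(\rho,\sigma)$. If $q\le p$ and $q<\infty$, then $\|f\|_{W^s_q}\lesssim\rho H_0^{r-s}$.*

**Proof** Let $V=|f|$ if $s=0$, and $V=\sum_i2^{is}|P_if|$ if $s>0$. For $q<\infty$ it suffices by (3.4) to bound $\|V\|_q$. We have

$$V^{**}\lesssim h^{-s}\big(\sigma g_{Lh^d}+h^r\Gamma\big)\qquad\text{for all }h\ge1/n. \tag{3.7}$$

For $s>0$ this follows by using $(P_if)^{**}\le2\Lambda f^{**}$ when $2^{-i}\ge h$, and the first bound in (3.6) otherwise. Note also that $\Gamma(u)\le\rho u^{-1/p}$.

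*Step 1: $q\le p$ and $q<\infty$.* Take $h=q^{1/d}H_0$. Lemma 2.1 gives $\sigma g_{Lh^d}\le\sigma(LH_0^d)^{-1/2}g_q\le\rho H_0^rg_q$. Since $g_q\in L_q(0,1)$, (3.7) gives $\|V\|_q\lesssim\rho H_0^{r-s}$.

From now on $q\ge p$. We put $\vartheta=1/p-1/q$, $u_1=H_1^d$ and $\bar\Gamma=\rho u_1^{-1/p}$. The condition in the definition of $H_1$ says that

$$\sigma g_{LH_1^d}(u_1)\le H_1^r\bar\Gamma. \tag{3.8}$$

*Step 2: the largest values.* If $2^{-i}\ge H_1$, then (3.2), (3.6) and (3.8) give

$$\|\phi_{2^{-i}}*f\|_\infty\le\Lambda f^{**}(u_1)\lesssim\rho H_1^{r-d/p},$$

and the same bound follows for $\|P_if\|_\infty$. If $2^{-i}<H_1$, we use $\|P_if\|_q\lesssim\rho2^{-i(r-d\vartheta)}$, which follows from Nikolskii's inequality. For $q=\infty$ these bounds prove the assertion, by (3.4) if $s>0$ and directly if $s=0$. For $q<\infty$ they show that $V\le V'+V''$ with $\|V'\|_\infty\lesssim\rho H_1^{r-s-d/p}$ and $\|V''\|_q\lesssim\rho H_1^{r-s-d\vartheta}$. Hence

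$$\|V^*\|_{L_q(0,u_1)}\lesssim\rho H_1^{r-s-d\vartheta}.$$

It remains to bound $V^{**}$ in $L_q(u_1,1)$ for $p<q<\infty$. Let $\theta=(2s+d)/(2r+d)$.

*Step 3: $\theta q\ge p$.* For $u\ge u_1$ we have $\Gamma(u)\le\bar\Gamma$. Choose $h=H_1(\bar\Gamma/\Gamma(u))^{2/(2r+d)}$, and let $h\to\infty$ if $\Gamma(u)=0$. By Lemma 2.1 and (3.8),

$$\sigma g_{Lh^d}(u)\le(H_1/h)^{d/2}H_1^r\bar\Gamma=h^r\Gamma(u).$$

So (3.7) gives $V^{**}(u)\lesssim H_1^{r-s}\bar\Gamma\,(\Gamma(u)/\bar\Gamma)^\theta$. Since

$$\int_{u_1}^1(\Gamma/\bar\Gamma)^{\theta q}\le\int_{u_1}^1(\Gamma/\bar\Gamma)^p\le u_1,$$

we obtain $\|V^{**}\|_{L_q(u_1,1)}\lesssim\rho H_1^{r-s-d\vartheta}$.

*Step 4: $\theta q<p$.* For $u\ge u_1$ choose $h=\max\{h',h''\}$, where

$$h'=H_0\big(2u^{2/p}\log(e/u)\big)^{1/(2r+d)},\qquad h''=H_1\big(1+3\log(u/u_1)\big)^{1/d}.$$

Let $Y=\rho^2h^{2r}u^{-2/p}/\sigma^2$. We claim that $Lh^d\log(1+Y)\ge\log(e/u)$.

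If $Y\le1$, then $\log(1+Y)\ge Y/2$, and the claim follows from $h\ge h'$ and $L\rho^2H_0^{2r+d}\ge\sigma^2$. If $Y>1$, put $Y_1=H_1^{2r}\bar\Gamma^2/\sigma^2$. Then $Y_1\le Y(u/u_1)^2$, and $2/\log2<3$ gives

$$\log(1+Y_1)\le\log(1+Y)+2\log(u/u_1)\le\big(1+3\log(u/u_1)\big)\log(1+Y).$$

From $h\ge h''$ we now get $Lh^d\log(1+Y)\ge LH_1^d\log(1+Y_1)\ge\log(e/u_1)\ge\log(e/u)$.

The claim is equivalent to $\sigma g_{Lh^d}(u)\le\rho h^ru^{-1/p}$. Hence (3.7) yields

$$V^{**}(u)\lesssim\rho H_0^{r-s}u^{-\theta/p}\big(\log(e/u)\big)^{\frac{r-s}{2r+d}}+\rho H_1^{r-s}u^{-1/p}\big(1+3\log(u/u_1)\big)^{\frac{r-s}d}.$$

In $L_q(u_1,1)$ the first term has norm $\lesssim\rho H_0^{r-s}$, because $\theta q<p$. The second has norm $\lesssim\rho H_1^{r-s}u_1^{-\vartheta}$, because $q>p$. ■

We can now state the parameter rule.

**Definition 3.1** *Let $x_1=K_1F_1$. For $j=2,\dots,J$ let $v_j$ be the minimizer of the Tikhonov functional*

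$$\|F_j-x_{j-1}-v\|_{(j)}^2+\alpha_j\|v\|_2^2,\qquad v\in\mathbb R^G,$$

*where $\alpha_j$ is chosen by the data-driven Morozov principle*

$$\|F_j-x_{j-1}-v_j\|_{(j)}=S. \tag{3.9}$$

*We take $v_j=0$ if $\|F_j-x_{j-1}\|_{(j)}\le S$, and $v_j=F_j-x_{j-1}$ if $S=0$. We set $x_j=x_{j-1}+K_jv_j$, and finally*

$$\hat x=x_J-\int_\Omega x_J+\langle\bar y\rangle .$$

*For $n<B^2$ we set $\hat x=\langle\bar y\rangle$.*

If $0<S<\|F_j-x_{j-1}\|_{(j)}$, a parameter $\alpha_j>0$ with (3.9) exists by the Lagrange multiplier rule for convex problems. In every case $v_j$ is the unique element of least $\|\cdot\|_2$ norm whose discrepancy is at most $S$. It is thus the element of Lemma 3.1 with $\xi=F_j-x_{j-1}$ and $\delta=S$.

**Theorem 3.1** *Let the data satisfy (1.1) with i.i.d. centered errors of variance at most $\sigma^2$. Assume (1.3) and $\|x\|_{W^r_p}\le\rho$. If $M=1$ and $p=q=\infty$, assume in addition that $\sigma\ge\rho n^{-r}$. Then the reconstruction of Definition 3.1 satisfies*

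$$\big(\mathsf E\|\hat x-x\|^2_{W^s_q}\big)^{1/2}\le C\Big(\rho H_0^{\,r-s}+\rho H_1^{\,r-s-d/p+d/q}\Big). \tag{3.10}$$

*The constant $C$ depends only on $d,R,r,p,s,q$. If $q\le p$ and $q<\infty$, the second summand can be omitted.*

**Proof** If $n<B^2$, the left side is $\lesssim\rho+\sigma/\sqrt L\lesssim\rho$ by the Sobolev embeddings, while $H_0\ge B^{-2}$. So let $n\ge B^2$. With $\Gamma$ from Lemma 3.2 and $\Xi$ from Lemma 2.4 we put

$$f=x_J-x-\mu,\qquad\tilde\Gamma=\Gamma+\Xi+S/\sqrt L .$$

Steps 1 and 2 hold for every realization of the noise.

*Step 1: the corrections are as smooth as the solution.* Let $w_1=0$ and $w_j=F_j-x_{j-1}-v_j$ for $j\ge2$, so that $\|w_j\|_{(j)}\le S$. Since $K_j$ reproduces $x_{j-1}$, we have $x_j=K_j(F_j-w_j)$. By (2.5),

$$x_j-x-\mu=a_j+c_j,\qquad a_j=K_j(\zeta_j'-w_j),\qquad c_j=(K_jx-x)+K_jb_j+K_j\zeta_j'' .$$

Lemma 3.2 gives $b_j^{**}\le2h_j^r\Gamma$, and by definition $\|\zeta_j''\|_1\le h_j^{R+d}\,\Xi$. From (3.2) and Lemma 3.2 we therefore obtain, on $\Omega$ and on $G$,

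$$a_j^{**}\le\tfrac32\Lambda S\,g_{k_j}^{**},\qquad c_j^{**}\lesssim h_j^r\tilde\Gamma. \tag{3.11}$$

For $j\ge2$ we write

$$F_j-x_{j-1}=(\zeta_j'-a_{j-1})+(b_j+\zeta_j''-c_{j-1}).$$

As $k_{j-1}=B^dk_j$, Lemma 2.1 and (2.3) give $\|a_{j-1}\|_{(j)}\le\frac32\Lambda B^{-d/2}S\le S/2$. The first bracket thus has discrepancy norm at most $S$, and the second is an admissible $\tilde v$ in Lemma 3.1. That lemma and (3.2) yield

$$(K_jv_j)^{**}\le\Lambda\big(b_j^{**}+(c_{j-1}|_G)^{**}+h_j^{-d}\|\zeta_j''\|_1\big)\lesssim h_j^r\tilde\Gamma. \tag{3.12}$$

*Step 2: rearrangement bounds for the error.* For each $j$ we have $f=a_j+c_j+\sum_{l>j}K_lv_l$. By (3.11), (3.12) and Lemma 2.1,

$$f^{**}\lesssim Sg_{k_j}+h_j^r\tilde\Gamma,\qquad1\le j\le J.$$

For $j=1$, (3.2) and Lemma 2.1 give the further bound $\|a_1\|_\infty\lesssim Sg_{k_1}(h_1^d)\lesssim S/\sqrt L$. Hence also $f^{**}\lesssim\tilde\Gamma$, which we use for $h>B^{-2}$. For $1/n\le h\le B^{-2}$ we choose the largest $j\le J$ with $h_{j+1}\ge h$. Then $k_j\ge Lh^d$ and $h_j\le B^2h$. In both cases

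$$f^{**}\lesssim Sg_{Lh^d}+h^r\tilde\Gamma\qquad(h\ge1/n). \tag{3.13}$$

Next we write $f+x=\sum_{l=1}^Jf_l$, with $f_1=x_1-\mu=x+a_1+c_1$ and $f_l=K_lv_l$ for $l\ge2$. Lemma 3.2 gives $x^{**}\lesssim\Gamma$, so $f_l^{**}\lesssim h_l^r\tilde\Gamma$ for all $l$. Since $f_l$ has degree at most $2/h_l$, we have $P_if_l=0$ unless $h_l<2^{2-i}$. Together with Lemma 3.2 this gives

$$(P_if)^{**}\lesssim2^{-ir}\tilde\Gamma\qquad(i\ge0). \tag{3.14}$$

*Step 3: expectations.* Let $\sigma'=\sigma$ if $M\ge2$, and $\sigma'=\max\{\sigma,\rho n^{-r}\}$ if $M=1$. Then $\sigma'\le\rho\sqrt L/2$ and $\mathsf ES^2\lesssim\sigma'^2$. For $M=1$ the latter follows from $\|\Delta^R_{z_0}x\|_1\lesssim\rho n^{-r}$ on $G$, which is contained in Lemma 3.2. By Lemma 2.4 the random variable $\Theta=1+\Xi/\rho+S/\sigma'$ satisfies

$$\mathsf E\Theta^2\lesssim1,\qquad\|\tilde\Gamma\|_p\lesssim\Theta\rho,\qquad S\le\Theta\sigma'.$$

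By (3.13) and (3.14), Proposition 3.1 applies to $f/(C'\Theta)$ with a suitable constant $C'$ and with $\sigma'$ in place of $\sigma$. Thus $\mathsf E\|f\|_{W^s_q}^2\lesssim\mathcal R(\rho,\sigma')^2$. Only the first summand of $\mathcal R$ is needed if $q\le p$ and $q<\infty$.

Suppose that $\sigma'\ne\sigma$, so that $M=1$ and $\sigma'=\rho n^{-r}$. For $\sigma'$ we then have $H_0=1/n$. If $p<\infty$, the value $h=p^{1/d}/n$ satisfies

$$Lh^d\log\big(1+\rho^2h^{2(r-d/p)}/\sigma'^2\big)\ge2\log N\ge\log(e/h^d),$$

so $H_1\le p^{1/d}/n$ for $\sigma'$. If $p=\infty$, then $q<\infty$ by assumption, and $H_1$ is not needed. The resolutions belonging to $\sigma$ are at least $1/n$. We may therefore replace $\sigma'$ by $\sigma$ in the bound for $f$.

Finally,

$$\hat x-x=f-\int_\Omega f+\Big(\langle x\rangle-\int_\Omega x\Big)+\langle\bar y-x\rangle .$$

The second term has modulus at most $\|f\|_q$. Since $\langle x\rangle=\int_\Omega K_Jx$, the third is bounded by $\|x-K_Jx\|_1\lesssim\rho n^{-r}\le\rho H_0^{r-s}$. The last has root mean square at most $\sigma/\sqrt L\le\rho H_0^{r-s}$. ■

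**Remark 3.1** The constants in (2.3) were chosen for a short proof. The resulting $B$ is far too large for computations, and we make no claim about smaller values. We also leave open whether the extra condition for $M=1$, $p=q=\infty$ can be removed.

## 4 Lower Bounds

We now show that (3.10) cannot be improved. One noise law suffices for all cases.

**Theorem 4.1** *Assume (1.3). Let $\varepsilon$ have the Student density $\frac2{\pi\sigma}(1+z^2/\sigma^2)^{-2}$, which has mean $0$ and variance $\sigma^2$. Then every measurable reconstruction $\tilde x$ from the data (1.1) satisfies*

$$\sup_{\|x\|_{W^r_p}\le\rho}\mathsf E\|\tilde x-x\|_{W^s_q}\gtrsim\mathcal R(\rho,\sigma).$$

**Proof** Let $Z=\varepsilon/\sigma$. By Jensen's inequality and the symmetry of $Z$, the Kullback–Leibler divergence of the law of $Z+\theta$ from that of $Z$ is

$$2\,\mathsf E\log\frac{1+(Z+\theta)^2}{1+Z^2}\le2\log\Big(1+\mathsf E\frac{2Z\theta+\theta^2}{1+Z^2}\Big)\le2\log(1+\theta^2).$$

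Hence the law $\mathsf P_x$ of the data satisfies

$$\mathrm{KL}(\mathsf P_x,\mathsf P_0)\le2M\sum_{t\in G}\log\big(1+x(t)^2/\sigma^2\big). \tag{4.1}$$

We use Fano's inequality in the following form, see [23]. If $K\ge4$ functions have mutual distances at least $\delta$, and $\mathrm{KL}(\mathsf P_x,\mathsf P_0)\le\frac14\log K$ for each of them, then every reconstruction has expected error at least $\delta/8$ at one of them.

Fix $\psi\in C_c^\infty((0,1)^d)$ with $\|\psi\|_\infty=1$. For an integer $\ell\ge1$ and $h=1/\ell$, let $x_\beta(t)=\sum_k\beta_k\psi(\ell t-k)$, where $k\in\{0,\dots,\ell-1\}^d$. Then

$$\|x_\beta\|_{W^r_p}\lesssim h^{d/p-r}\|\beta\|_{\ell_p},\qquad\|x_\beta\|_{W^s_q}\gtrsim h^{d/q-s}\|\beta\|_{\ell_q}. \tag{4.2}$$

For integer orders this is scaling. For fractional orders the first bound follows by interpolation, and the second by restricting the Slobodeckij seminorm to pairs of points in the same cube. We fix $c\in(0,1]$ so small that $\|\beta\|_{\ell_p}\le c\rho h^{r-d/p}$ implies $\|x_\beta\|_{W^r_p}\le\rho$.

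For $\ell=n$ every $x_\beta$ vanishes on $G$ and cannot be distinguished from $0$. We take first all $\beta_k$ equal to $c\rho h^r$, and then a single nonzero $\beta_k=c\rho h^{r-d/p}$. This gives lower bounds of order $\rho n^{-(r-s)}$ and $\rho n^{-(r-s-d/p+d/q)}$.

We treat the two summands of (1.5) separately. Let $C_1$ be a large constant and $H\in\{H_0,H_1\}$. If $H<2C_1/n$, the bounds just obtained suffice. Otherwise put $\ell=\lceil C_1/H\rceil$. Then $C_1\le\ell\le n$ and $H/(2C_1)\le h\le H/C_1$.

Let $H=H_0$, so that $L\rho^2H_0^{2r+d}=\sigma^2$. By the Varshamov–Gilbert lemma [23] there are $K\ge2^{\ell^d/8}$ vectors $\beta\in\{0,c\rho h^r\}^{\ell^d}$ which differ pairwise in at least $\ell^d/8$ entries. By (4.2) the functions $x_\beta$ have mutual distances $\gtrsim\rho h^{r-s}$. By (4.1) the divergences are at most $2L\rho^2h^{2r}/\sigma^2\le2\ell^d/C_1$. For large $C_1$, Fano's inequality gives the first summand.

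Let $H=H_1$. Since $H_1>1/n$, the condition in (1.4) holds with equality at $H_1$. We take the $K=\ell^d$ vectors with a single nonzero entry $c\rho h^{r-d/p}$. The mutual distances are $\gtrsim\rho h^{r-s-d/p+d/q}$. Each bump meets at most $(2nh)^d$ grid points, so the divergences are at most

$$2^{d+1}Lh^d\log\Big(1+\frac{\rho^2H_1^{2(r-d/p)}}{\sigma^2}\Big)\le2^{d+1}C_1^{-d}\log\frac e{H_1^d}\le2^{d+1}C_1^{-d}\log K.$$

For large $C_1$, Fano's inequality gives the second summand. ■

Under the assumptions of Theorem 3.1, the two theorems show that $\mathcal R(\rho,\sigma)$ is the order of the minimax error over the ball $\|x\|_{W^r_p}\le\rho$ and all centered noise laws with variance at most $\sigma^2$.

## 5 Examples

### 5.1 The Embedding of $H^s$ into $L_2$

Let $d=1$ and $p=q=2$. The source condition $x=i^*w$ of [18] implies $\|x\|_{H^{2s}}\le\rho$ with $\rho\asymp\|w\|_2$. We assume $2s>1/2$, so that point samples are defined, and we choose $R>2s$. For every $M\ge1$ and $\sigma\le\rho\sqrt{NM}/2$, Theorem 3.1 gives

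$$\big(\mathsf E\|\hat x-x\|_{H^s}^2\big)^{1/2}\lesssim\rho N^{-s}+\sqrt{\rho\sigma}\,\Big(\frac{\rho}{\sigma(NM)^{2s}}\Big)^{\frac1{8s+2}}.$$

The first term is the sampling error. It is not accounted for in (1.2), and by Theorem 4.1 no method avoids it. If $\sigma\ge\rho N^{-2s}$, that is, if the bound $\sqrt{\rho\sigma}$ of (1.2) is not below the sampling error, then the right side is at most $2\sqrt{\rho\sigma}\,(\rho N^{-2s}/\sigma)^{1/(8s+2)}$. For fixed $\rho$ and $\sigma$ this improves (1.2) by a power of $N$. The same $\hat x$ has optimal order in $H^s$ on the balls of $H^r$ for all $\max\{s,1/2\}<r<R$.

### 5.2 Fixed Noise Level

Let $\rho$, $\sigma$ and $M$ be fixed, and let $n\to\infty$. Then $H_0\asymp L^{-1/(2r+d)}$ and $H_1\asymp(\log L/L)^{1/(2r-2d/p+d)}$, with constants which now depend also on $\rho$ and $\sigma$. Hence

$$\mathcal R\asymp L^{-\frac{r-s}{2r+d}}\quad\text{if }\ \frac{2s+d}p<\frac{2r+d}q,\qquad\mathcal R\asymp\Big(\frac{\log L}L\Big)^{\frac{r-s-d/p+d/q}{2r-2d/p+d}}\quad\text{otherwise}.$$

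These are the rates known for Gaussian noise [17]. One reconstruction attains all of them in the range (1.3), including the boundary case, with no additional logarithm. The noise may be skewed or discrete, and it needs no moment beyond the second.

### 5.3 Small Noise Level

For small $\sigma$ the Gaussian order may be out of reach. Let $d=r=1$, $p=q=\infty$, $s=0$, $M=2$ and $\sigma=\rho/n$, with $n$ large. Then $H_1=k/n$, where $2k\log(1+k^2)=\log(en/k)$. The minimax error under the variance bound is therefore of order

$$\frac\rho n\cdot\frac{\log n}{\log\log n}.$$

For Gaussian noise, averaging over blocks of $k$ grid points gives an expected uniform error $\lesssim\rho k/n+\sigma\sqrt{\log n/k}$. With $k\asymp(\log n)^{1/3}$ this is of the smaller order $\rho n^{-1}(\log n)^{1/3}$. The logarithm on the left side of the condition in (1.4) thus describes a real cost of heavy tails.

## References

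[1] R. Averkamp and C. Houdré, Wavelet thresholding for nonnecessarily Gaussian noise: functionality, *Ann. Statist.*, **33**, 2164-2193, 2005.

[2] C. Bennett and R. Sharpley, *Interpolation of Operators*, Academic Press, Boston, 1988.

[3] M. Bogdan, E. van den Berg, C. Sabatti, W. Su and E. J. Candès, SLOPE - adaptive variable selection via convex optimization, *Ann. Appl. Stat.*, **9**, 1103-1140, 2015.

[4] L. D. Brown, T. T. Cai and H. H. Zhou, Robust nonparametric estimation via wavelet median regression, *Ann. Statist.*, **36**, 2055-2084, 2008.

[5] R. DeVore, R. D. Nowak, R. Parhi, G. Petrova and J. W. Siegel, Optimal recovery meets minimax estimation, arXiv:2502.17671, 2025.

[6] D. L. Donoho, De-noising by soft-thresholding, *IEEE Trans. Inform. Theory*, **41**, 613-627, 1995.

[7] D. L. Donoho and T. P.-Y. Yu, Nonlinear pyramid transforms based on median-interpolation, *SIAM J. Math. Anal.*, **31**, 1030-1061, 2000.

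[8] S. Fujishige, Lexicographically optimal base of a polymatroid with respect to a weight vector, *Math. Oper. Res.*, **5**, 186-196, 1980.

[9] M. Grasmair, H. Li and A. Munk, Variational multiscale nonparametric regression: smooth functions, *Ann. Inst. Henri Poincaré Probab. Stat.*, **54**, 1058-1097, 2018.

[10] B. Harrach, T. Jahn and R. Potthast, Beyond the Bakushinskii veto: regularising linear inverse problems without knowing the noise distribution, *Numer. Math.*, **145**, 581-603, 2020.

[11] B. Harrach, T. Jahn and R. Potthast, Regularizing linear inverse problems under unknown non-Gaussian white noise allowing repeated measurements, *IMA J. Numer. Anal.*, **43**, 443-500, 2023.

[12] T. Jahn, A modified discrepancy principle to attain optimal convergence rates under unknown noise, *Inverse Problems*, **37**, 2021, arXiv:2103.03545.

[13] T. Jahn, A probabilistic oracle inequality and quantification of uncertainty of a modified discrepancy principle for statistical inverse problems, *Electron. Trans. Numer. Anal.*, **57**, 2022, arXiv:2202.12596.

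[14] N. Kruglyak and E. Setterqvist, Discrete taut strings and real interpolation, *J. Funct. Anal.*, **270**, 671-704, 2016.

[15] P. Liautaud, P. Gaillard and O. Wintenberger, High-probability minimax adaptive estimation in Besov spaces via online-to-batch, arXiv:2602.11747, 2026.

[16] P. Massart, The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality, *Ann. Probab.*, **18**, 1269-1283, 1990.

[17] A. Nemirovski, Nonparametric estimation of smooth regression functions, *Soviet J. Comput. Systems Sci.*, **23**, 1-11, 1985.

[18] R. Ramlau and G. Teschke, Regularization of Sobolev embedding operators and applications. Part II: Data driven regularization and applications, *Sampling Theory in Signal and Image Processing*, **3**(3), 225-246, 2004.

[19] J. Rice, Bandwidth choice for nonparametric regression, *Ann. Statist.*, **12**, 1215-1230, 1984.

[20] H.-J. Schmeisser and H. Triebel, *Topics in Fourier Analysis and Function Spaces*, Wiley, Chichester, 1987.

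[21] J. Schmidt-Hieber, On an estimator achieving the adaptive rate in nonparametric regression under $L^p$-loss for all $1\le p\le\infty$, arXiv:1303.3118, 2013.

[22] E. Tadmor, S. Nezzar and L. Vese, A multiscale image representation using hierarchical $(BV,L^2)$ decompositions, *Multiscale Model. Simul.*, **2**, 554-579, 2004.

[23] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, New York, 2009.
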